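# Bayesian nonparametric bipartite graphs with prescribed degree distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Caron's model for random bipartite graphs weights each type of node by a completely random measure of infinite activity. We characterize the pairs of degree profiles (ranked mean degrees) that it can produce. When the expected number of edges is finite, the conditions are equal total mass and a strict Gale–Ryser inequality, and the profiles determine both Lévy measures up to scale. When neither profile is integrable over the top ranks, they never determine the model, because an additional real parameter is left free. We prove that the profiles and this parameter do determine the model if its Laplace exponents grow at least like a power at all scales. Consequently, a pair of generalized gamma processes is identified up to scale by its profiles, among all Lévy measures, unless both are stable with the same index. These exceptional pairs are exactly the models with Zipf profiles on both sides.

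## 1 Introduction

Degree distributions are among the first features that a network model is asked to reproduce. A bipartite network has two of them, one for each type of node. Following Caron [3], we call the two types *readers* and *books*. In his model, a reader of ability $\gamma$ reads a book of popularity $w$ with probability $1-e^{-\gamma w}$. In its most flexible version, abilities and popularities are the jumps of two completely random measures (CRMs). This removes the restriction to Poisson reader degrees in the stable Indian buffet process [13], and the fit is illustrated in [3] by plotting the two degree distributions.

These distributions cannot be tuned one at a time, since each depends on both Lévy measures. Which pairs can the model produce, and does a pair determine the model? Work on this model and its relatives has mostly gone in the other direction, deriving degrees from parameters [4, 5, 11]. The model also arises as a limit of configuration models [2], but there the degrees are prescribed before multiple edges are erased.

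Gale [8] and Ryser [12] characterized the degree sequences of finite bipartite graphs, and Lorentz [10] treated the continuous analogue. Two later lines of work are closest to ours. Chatterjee, Diaconis and Sly [6] proved that a strict Erdős–Gallai condition yields a unique logistic graphon, for dense graphs with normalized degrees bounded away from 0 and 1. In coding theory, Kudekar, Richardson and Urbanke [9] and El-Khatib et al. [7] proved existence and uniqueness for bounded systems of equations of the same form as ours (see Section 4). Total masses are finite in all three papers. For CRMs the space of nodes has infinite measure, and the expected number of edges may be infinite too.

In this paper, we solve the existence problem for all pairs of degree profiles, with no integrability or regularity assumption. Three cases arise, and in one of them the profiles leave free a real parameter that measures how far the graph is from being nested. We then prove that the profiles and this parameter determine the model up to scale, provided that it has finitely many edges in expectation or satisfies a growth condition. The proof in the second case is a Liouville theorem for a random walk on readers and books. We do not settle uniqueness when both hypotheses fail. To our knowledge the characterization is new, and the free parameter has no counterpart in [6, 7, 9].

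## 2 Statistical Model

### 2.1 Completely random measures and degree profiles

As in [3], the two Lévy measures have infinite mass and integrate $\min(1,t)$. We do not require densities. Write them as the images of Lebesgue measure under nonincreasing right-continuous functions $\gamma,w:(0,\infty)\to(0,\infty)$. The assumptions then say that $\gamma$ and $w$ are integrable on $(1,\infty)$.

Readers and books are the points of two independent unit-rate Poisson processes on $(0,\infty)$, which we call *ranks*. Ranks $x$ and $y$ are linked independently with probability $W(\gamma(x)w(y))$, where $W(r)=1-e^{-r}$.

It is useful to let the CRMs have deterministic parts, or *drifts*, of masses $a\ge0$ (readers) and $b\geq0$ (books). Reader $x$ then also reads Poisson$(b\gamma(x))$ books that nobody else reads. Book $y$ has Poisson$(aw(y))$ readers who read nothing else, and there are Poisson$(ab)$ isolated edges.

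A *model* is a quadruple $(\gamma,a,w,b)$. It is *pure* if $a=b=0$, which is the case considered in [3]. The *rescalings* $(\beta\gamma,\beta a,w/\beta,b/\beta)$, $\beta>0$, give the same random graph. The Laplace exponents

$$\psi(t)=bt+\int_0^\infty W(tw(y))\,dy,\qquad \varphi(s)=as+\int_0^\infty W(s\gamma(x))\,dx$$

are increasing concave bijections of $(0,\infty)$. Reader $x$ and book $y$ have Poisson degrees [3, Proposition 1], with means

$$f(x)=\psi(\gamma(x)),\qquad g(y)=\varphi(w(y)).\tag{1}$$

We call $f$ and $g$ the *degree profiles* of the model. More generally, a *profile* is any nonincreasing right-continuous function $(0,\infty)\to(0,\infty)$.

The expected number of readers of degree $j\geq1$ is $\nu_j=\int e^{-f}f^j/j!$. If some $\nu_j$ is finite, then $(\nu_i)_{i\ge j}$ determines $f$, since it gives the Taylor expansion at $1$ of the Laplace transform $u\mapsto\int f^je^{-uf}$. In a pure model the expected number of edges is at most $1+\int_1^\infty(f+g)$. It is therefore finite exactly when the expected number of non-isolated nodes is finite.

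### 2.2 A hidden parameter

Add a rank $\infty$ on each side, with $\gamma(\infty)=w(\infty)=0$. Put $k(r)=W(r)/r$, $k(0)=1$, and

$$M(dx)=\gamma(x)dx+a\delta_\infty,\qquad N(dy)=w(y)dy+b\delta_\infty,\qquad \mathcal E=k(\gamma w)\,M\otimes N .$$

Then $\mathcal E$ is the mean measure of the edges. Its marginals have densities $f$ and $g$ on the finite ranks. For $x,y\ge0$ define the *defect*

$$D(x,y)=\int_0^x\!\!\int_0^y e^{-\gamma w}\;+\;\mathcal E\big((x,\infty]\times(y,\infty]\big).\tag{2}$$

The first term counts the edges missing between top readers and top books. The second counts the edges present between the remaining readers and the remaining books. We call these two quadrants the *head* and the *tail*.

The defect is invariant under rescaling. It is positive and finite for $x,y>0$, and its values on the axes are the limits of these values. Since $\partial_xD=y-f(x)$ and $\partial_yD=x-g(y)$,

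$$D(x,y)=D_c(x,y):=xy-\int_1^xf-\int_1^yg+c\tag{3}$$

for some real number $c$. Thus each model has a triple $(f,g,c)$. Given two profiles, we call a triple *admissible* if $D_c>0$ on $(0,\infty)^2$. This holds for all $c>c_*$ and for no $c<c_*$, where

$$c_*=\sup_{x,y>0}\Big(\int_1^xf+\int_1^yg-xy\Big).$$

### 2.3 Characterization of the degree profiles

**Theorem 1** *A triple $(f,g,c)$ comes from a model, possibly with drifts, if and only if it is admissible.*

Necessity follows from (2) and (3). Sufficiency is proved in Section A of the supplementary material.

It remains to read the drifts from the triple. Call a profile $f$ *light* if $\int_0^1f<\infty$, and *heavy* otherwise. Let $L_f(s)=\int_0^1W(sf(x))dx$, an increasing bijection from $(0,\infty)$ to $(0,1)$. We write $\mathrm{Div}(f,g)$ for the condition

$$\int^\infty L_f^{-1}(g(y))\,dy=\infty ,$$

where only large $y$ matter.

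**Proposition 2** *Consider a model with triple $(f,g,c)$.*

1. *If $f$ is light, then $\int_1^\infty g<\infty$, and $b=0$ if and only if $c=\int_1^\infty g-\int_0^1f$.*
2. *If $f$ is heavy, then $b=0$ if and only if $\mathrm{Div}(f,g)$ holds.*

*The same statements hold for $a$, with $f$ and $g$ exchanged.*

**Proof.** For part 1, evaluate $D(0,1)$ by (3) and by (2):
$$\int_0^1f+c=\int_1^\infty g+b\,M((0,\infty]),$$
with the convention $0\cdot\infty=0$.

For part 2, suppose first that $b>0$. Then $\gamma\le f/b$, so
$$\varphi(s)\le L_f(s/b)+sM((1,\infty]).$$
Since $L_f'\ge L_f'(1)>0$ on $(0,1]$, there is a constant $C$ with $\varphi(s)\le L_f(Cs)$ for small $s$. Hence $L_f^{-1}(g)\le Cw$ at large ranks, and $\mathrm{Div}(f,g)$ fails.

Now suppose that $b=0$ and that $\omega=L_f^{-1}(g)$ satisfies $\int_Y^\infty\omega\le1/2$ for some $Y$. Fix $y>Y$. The function
$$x\mapsto W(f(x)\omega(y))-W(\gamma(x)w(y))$$
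has the sign of $\omega(y)\psi(\gamma(x))/\gamma(x)-w(y)$, which is nondecreasing in $x$ by concavity of $\psi$. Its integral over $(0,1)$ is $g(y)-\int_0^1W(\gamma(x)w(y))dx\ge0$. Its integral over $(\varepsilon,1)$ is therefore nonnegative for every $\varepsilon\in(0,1)$. Integrating over $y>Y$ gives
$$\tfrac12\int_\varepsilon^1f\ \ge\ \int_\varepsilon^1\!\int_Y^\infty W(\gamma w)\ \ge\ \int_\varepsilon^1(f-Y).$$
Thus $\int_\varepsilon^1f\le2Y$ for all $\varepsilon$, and $f$ is light, a contradiction. ∎

**Theorem 3** *Two profiles $f,g$ are the degree profiles of a pure model if and only if one of the following holds.*

1. *Both are light, $\int_0^\infty f=\int_0^\infty g<\infty$, and*
$$\int_0^xf<\int_0^\infty\min(x,g(y))\,dy\qquad\text{for all }x>0.\tag{4}$$
2. *$f$ is light, $g$ is heavy, $\int_1^\infty g<\infty$, $\mathrm{Div}(g,f)$ holds, and*
$$\int_0^xf<xy+\int_y^\infty g\qquad\text{for all }x,y>0;\tag{5}$$
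*or the same holds with $f$ and $g$ exchanged.*
3. *Both are heavy, $c_*<\infty$, and both $\mathrm{Div}(f,g)$ and $\mathrm{Div}(g,f)$ hold.*

*In cases 1 and 2, all pure models with these profiles have the same $c$. In case 3, every $c>c_*$ is attained by a pure model with these profiles.*

**Proof.** Combine Theorem 1 with Proposition 2. If $f$ is light, purity forces $c=\int_1^\infty g-\int_0^1f$, and admissibility becomes (5). If $g$ is light too, the two forced values of $c$ agree exactly when $\int f=\int g$.

In that case (4) and (5) are equivalent. Indeed, the minimum over $y\geq0$ of the right side of (5) is the right side of (4), and the inequality at $y=0$ is automatic.

If both profiles are heavy, the criteria of Proposition 2 do not involve $c$. ∎

## 3 Identifiability of the Lévy measures

We say that a model satisfies the *growth condition* if, for some $K>1$,

$$\psi(Kt)\ge3\psi(t)\quad\text{and}\quad\varphi(Kt)\ge3\varphi(t)\qquad\text{for all }t>0.\tag{6}$$

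**Theorem 4** *Suppose that a model has a finite expected number of edges, or satisfies (6). Then every model with the same triple $(f,g,c)$ is a rescaling of it.*

No assumption is made on the second model.

**Proof.** Denote the second model by bars. Put

$$P=M+\bar M,\qquad Q=N+\bar N,\qquad p=\frac{d\bar M}{dP},\qquad q=\frac{dN}{dQ}.$$

With $r=\gamma(x)w(y)$ and $\bar r=\bar\gamma(x)\bar w(y)$, let

$$\theta(x,y)=\int_0^1e^{-(1-u)r-u\bar r}\,du\in(0,1].$$

We have $\bar M\otimes\bar N-M\otimes N=(p-q)\,P\otimes Q$ and $W(\bar r)-W(r)=\theta\,(\bar r-r)$. Also $\theta=k(r)=k(\bar r)=1$ when one rank is infinite. Therefore

$$\bar{\mathcal E}-\mathcal E=\theta(x,y)\,\big(p(x)-q(y)\big)\,P(dx)\,Q(dy).\tag{7}$$

It suffices to show that $p$ and $q$ equal a common constant almost everywhere. That constant lies in $(0,1)$, and it gives $\bar M=\beta M$ and $\bar N=N/\beta$ for some $\beta>0$.

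Suppose that $\mathcal E$ is finite. Both edge measures have total mass $D(0,0)$, so their marginals agree, including at $\infty$. Integrating $p(x)-q(y)$ against (7) gives $\iint\theta\,(p-q)^2\,dP\,dQ=0$, as required.

This computation is not available when $\mathcal E$ is infinite. The proof under (6) is given in Section B of the supplementary material. ∎

**Corollary 5** *Consider a pure model.*

1. *If its expected number of edges is finite, its profiles determine it up to rescaling among pure models.*
2. *If exactly one profile is heavy and (6) holds, the same conclusion holds.*
3. *If both profiles are heavy, a continuum of pure models, no two of which are rescalings of each other, have the same profiles.*

**Proof.** This follows from Theorems 3 and 4, since $c$ is invariant under rescaling. ∎

## 4 Discussion

**Other exchangeable models.** Let $V:(0,\infty)^2\to(0,1]$ be an integrable kernel whose marginals are profiles $f$ and $g$. It may, for instance, contain community structure. We have

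$$xy+\int_y^\infty g-\int_0^xf=\int_0^x\!\!\int_0^y(1-V)+\int_x^\infty\!\!\int_y^\infty V>0 .$$

So exactly one pure model, up to rescaling, has the same profiles. It has the same expected number of readers and of books of every degree as the graph generated by $V$. This remains true when the two Poisson rates are multiplied by arbitrary constants. Expected degree counts therefore cannot distinguish such a kernel from the CRM model with unrestricted Lévy measures.

**Connection to the Caron–Fox model.** Suppose that $f=g$ in case 1 of Theorem 3. Exchanging readers and books gives a second solution, so Theorem 4 shows that $\gamma$ and $w$ are proportional. Hence an integrable profile $f$ is the marginal of a kernel $1-e^{-2w(x)w(y)}$ as in [4] if and only if (4) holds with $g=f$. The nonincreasing function $w$ is then unique.

**Connection to spatially coupled systems.** Let $X(z)=|\{\gamma>e^z\}|$ and $Y(z)=|\{w>e^{-z}\}|$, and let $h(z)=\exp(z-e^z)$. For a pure model, (1) reads
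$$X=f^{-1}(h*Y),\qquad Y=g^{-1}(h(-\,\cdot)*X),$$
with generalized inverses. Systems of this form, with bounded update functions and an even kernel, are studied in [7, 9]. The defect corresponds to their potential, and admissibility to their strictly positive gap condition. There, the finite limits of the solution at $\pm\infty$ fix the additive constant in the potential. For two heavy profiles nothing fixes it.

**The remaining case.** We do not know whether Theorem 4 holds for models that have infinitely many edges in expectation and violate (6). Theorems 1 and 3 and part 3 of Corollary 5 do not depend on this question.

## 5 Illustrations on generalized gamma processes

The generalized gamma process has Lévy intensity proportional to $t^{-1-\sigma}e^{-\tau t}$, where $\sigma\in[0,1)$, $\tau\ge0$ and $(\sigma,\tau)\ne(0,0)$. It is stable when $\tau=0$.

**Corollary 6** *Let both CRMs be generalized gamma processes. Unless both are stable with the same index, every pure model with the same profiles is a rescaling of this one.*

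**Proof.** Let $(\sigma,\tau)$ be the parameters of the books and $(\sigma',\tau')$ those of the readers. The profile $f$ is heavy exactly when $\int_1^\infty\psi(t)t^{-1-\sigma'}e^{-\tau't}dt=\infty$, that is, when $\tau'=0$ and $\sigma\ge\sigma'>0$. The symmetric statement holds for $g$. So both are heavy only in the excluded case.

If neither is heavy, the expected number of edges is finite. If one is heavy, both indices are positive. Then $\psi(t)\propto(t+\tau)^\sigma-\tau^\sigma$ satisfies $t\psi'(t)\ge\sigma\psi(t)$, and likewise for $\varphi$, which gives (6). Apply Corollary 5. ∎

For the same link function and heavy-tailed weights, the exponent of the degree distribution is known not to depend on the index of the weights [1]. The next result identifies all the models behind this Zipf law.

**Corollary 7** *Let $\kappa>0$. Up to rescaling, the models with $f(x)=g(x)=\kappa/x$, drifts allowed, are exactly the pure stable pairs*

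$$\gamma(x)=w(x)=\Big(\frac{\kappa}{\Gamma(1-\sigma)}\Big)^{1/(2\sigma)}x^{-1/\sigma},\qquad 0<\sigma<1 .$$

*For every $\sigma$, the expected number of nodes of degree $j\ge2$ on each side is $\kappa/(j(j-1))$. The index is recovered from the hidden parameter through*

$$\min D=c-c_*=\kappa\,\delta(\sigma),\qquad \delta(\sigma)=-\sigma\frac{\Gamma'(1-\sigma)}{\Gamma(1-\sigma)}-\log\Gamma(1-\sigma).$$

**Proof.** Here $D_c=xy-\kappa\log(xy)+c$. So $c_*=\kappa\log\kappa-\kappa$, and the admissible values are exactly $c>c_*$.

For the displayed pair, $W(\gamma(x)w(y))=\mathbb P(xy\le\xi)$, where $\xi=\kappa U^{-\sigma}/\Gamma(1-\sigma)$ and $U$ is standard exponential. Since $\mathbb E\xi=\kappa$, both profiles equal $\kappa/x$. The degree counts follow by integration.

The kernel $1\{xy\le\xi\}$ has defect $xy-\xi-\xi\log(xy/\xi)$. Taking expectations gives
$$c-c_*=\mathbb E[\xi\log(\xi/\kappa)]=\kappa\delta(\sigma).$$
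Now $\delta(0)=0$ and $\delta'(\sigma)=\sigma(\log\Gamma)''(1-\sigma)\ge\sigma(1-\sigma)^{-2}$. So $\delta$ maps $(0,1)$ bijectively onto $(0,\infty)$. Every admissible $c$ is thus attained by a stable pair. Stable pairs satisfy (6), so Theorem 4 excludes any other model. ∎

## References

[1] L. Avena, D. Garlaschelli, R. S. Hazra and M. Lalli. Inhomogeneous random graphs with infinite-mean fitness variables. arXiv:2212.08462.

[2] C. Borgs, J. T. Chayes, S. Dhara and S. Sen. Limits of sparse configuration models and beyond: graphexes and multi-graphexes. arXiv:1907.01605.

[3] F. Caron. Bayesian nonparametric models for bipartite graphs. In *NIPS*, 2012.

[4] F. Caron and E. B. Fox. Sparse graphs using exchangeable random measures. *Journal of the Royal Statistical Society B*, 79, 2017.

[5] F. Caron, F. Panero and J. Rousseau. On sparsity, power-law, and clustering properties of graphex processes. *Advances in Applied Probability*, 55, 2023.

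[6] S. Chatterjee, P. Diaconis and A. Sly. Random graphs with a given degree sequence. *Annals of Applied Probability*, 21:1400–1435, 2011.

[7] R. El-Khatib, N. Macris, T. Richardson and R. Urbanke. Displacement convexity in spatially coupled scalar recursions. arXiv:1701.04651.

[8] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7, 1957.

[9] S. Kudekar, T. Richardson and R. Urbanke. Wave-like solutions of general one-dimensional spatially coupled systems. arXiv:1208.5273.

[10] G. G. Lorentz. A problem of plane measure. *American Journal of Mathematics*, 71, 1949.

[11] Z. Naulet, D. M. Roy, E. Sharma and V. Veitch. Bootstrap estimators for the tail-index and for the count statistics of graphex processes. arXiv:1712.01745.

[12] H. J. Ryser. Combinatorial properties of matrices of zeros and ones. *Canadian Journal of Mathematics*, 9, 1957.

[13] Y. W. Teh and D. Görür. Indian buffet processes with power-law behavior. In *NIPS*, 2009.

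# Supplementary material

## A Proof of Theorem 1

### A.1 Two bounds on the defect

For $t>0$ put $x_t=|\{\gamma>t\}|$ and $y_t=|\{w>1/t\}|$. The next lemma also holds, with the same proof, when $\gamma$ and $w$ vanish at large ranks.

**Lemma 8** *For $t,s>0$ and $x,y\ge0$,*

$$(\psi(t)-y)_+\,(\varphi(s)-x)_+\le\max(1,ts)\,D(x,y),\tag{8}$$

$$D(x_t,y_t)\le e^2\,\psi'(t)\,\varphi'(1/t),\tag{9}$$

$$x_t\le2\varphi(1/t),\qquad \psi(t)-et\psi'(t)\le y_t\le2\psi(t).\tag{10}$$

**Proof.** We have $W(u)W(v)\le W(uv)$, by concavity if $u\le1$ and by monotonicity otherwise. Hence $W(tw)W(s\gamma)\le\max(1,ts)W(\gamma w)$, or equivalently
$$ts\,k(tw)k(s\gamma)\le\max(1,ts)\,k(\gamma w).$$
Integrate against $M\otimes N$ over the tail. Since $\psi(t)-y\le t\int_{(y,\infty]}k(tw)dN$, and similarly for $\varphi$, this gives (8).

For (9), put $u=\gamma/t$ and $v=tw$, so that $\psi'(t)\varphi'(1/t)=\iint e^{-u-v}dM\,dN$. On the head, $u,v>1$ and $e^{-uv}\le uv\,e^{1-u-v}$, where $uv\,dx\,dy=dM\,dN$. On the tail, $u,v\le1$ and $k(uv)\le e^{2-u-v}$.

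Finally, (10) follows from $W(1)>1/2$ and from $\psi(t)\le y_t+tN((y_t,\infty])\le y_t+et\psi'(t)$. ∎

We will often use $t\psi'(t)\le\psi(t)$ and $s\varphi'(s)\le\varphi(s)$.

### A.2 A finite problem

Let $(f,g,c)$ be admissible. We first solve a discretized problem by convex minimization, as is usual in matrix scaling and in [6].

Fix $n$, and choose $0<\varepsilon\le1/n$ with $\varepsilon<\min(f(n+1),g(n+1))$. Put $D^n(x,y)=D_c(x+\varepsilon,y+\varepsilon)$. Divide $[0,n)$ into consecutive cells of length $1/n$, indexed by $1,\dots,n^2$.

Let $F_i$ be the integral of $f(\cdot+\varepsilon)-\varepsilon$ over cell $i$, and define $G_j$ likewise from $g$. Add an index $\infty$, with $F_\infty=D^n(n,0)$ and $G_\infty=D^n(0,n)$. All these numbers are positive, and by (3),
$$\sum_iF_i=\sum_jG_j=D^n(0,0)=:E .$$

Consider

$$\mathcal F(\xi,\eta)=\sum_{i,j}h_{ij}(\xi_i-\eta_j)-\sum_iF_i\xi_i+\sum_jG_j\eta_j .$$

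Here $h_{ij}(u)$ equals $n^{-2}\int_{-\infty}^uW(e^v)dv$ if both indices are finite, $e^u/n$ if exactly one is infinite, and $e^u$ if both are. The function $\mathcal F$ is unchanged when a constant is added to all coordinates.

Up to an additive constant, $h_{ij}(u)\ge m_{ij}u_+$, where $m_{ij}=n^{-2}$ for finite indices and $m_{ij}=2E$ otherwise. So, up to an additive constant,

$$\mathcal F\ \ge\ \int_{\mathbb R}R\big(\{i:\xi_i>l\},\{j:\eta_j\le l\}\big)\,dl,$$

where
$$R(I,J)=\sum_{I\times J}m_{ij}-\sum_IF_i-\sum_JG_j+E .$$

If one of $I,J$ is empty and the other is full, then $R=0$. In all other cases $R>0$:

- If one set is empty, this follows from positivity of the $F_i$ and $G_j$.
- If both are nonempty and one contains $\infty$, then $R\ge E$.
- Otherwise $R\ge D^n(|I|/n,|J|/n)>0$, since $F_i$ and $G_j$ are nonincreasing over the finite indices.

Thus $\mathcal F$ grows at least linearly in the difference between its largest and smallest coordinates, and it attains its minimum.

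At a minimizer, set $\gamma_n=e^{\xi_i}$ on cell $i$ and $w_n=e^{-\eta_j}$ on cell $j$, both zero beyond $n$. Set $a_n=e^{\xi_\infty}$ and $b_n=e^{-\eta_\infty}$. The stationarity equations say that the resulting finite model has profiles $f_n=nF_i$ and $g_n=nG_j$ on the cells, and total edge mass $E$.

In particular, $\gamma_n$ and $w_n$ are nonincreasing. The defect $D_n$ of this model equals $D^n$ at the grid points. Therefore $D_n\to D_c$ locally uniformly on $(0,\infty)^2$. Also $f_n\to f$ and $g_n\to g$ almost everywhere, and on compact sets $f_n$ and $g_n$ are eventually bounded away from $0$ and $\infty$.

### A.3 Passage to the limit

All bounds below are for large $n$.

*Ratios of weights are bounded.* Suppose that $\gamma_n(x_1)/\gamma_n(x_2)\to\infty$ along a subsequence, for some $0<x_1<x_2$. On the interval $[\gamma_n(x_2),\gamma_n(x_1))$, the function $\psi_n$ lies between $f_n(x_2)$ and $f_n(x_1)$. So this interval contains points $t=t_n$ with $t\psi_n'(t)\to0$.

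For these points $x_t\in[x_1,x_2]$, and by (10), $y_t$ stays in a compact subset of $(0,\infty)$. Choose $y_1>0$ below that subset. Then $w_n(y_1)>1/t$, so
$$t^{-1}\varphi_n'(1/t)\le\varphi_n(1/t)\le g_n(y_1).$$
Now (9) gives $D_n(x_t,y_t)\to0$, contradicting $D_c>0$. The same argument applies to $w_n$.

*The weights are bounded.* Rescale so that $\gamma_n(1)=1$. The inequality $yW(w_n(y))\le f_n(1)$, used at a large fixed $y$, shows that $w_n(1)$ is bounded above.

Next choose small $x_1,y_1,\delta>0$ with $f_n(1)\ge y_1+\delta$ and $g_n(1)\ge x_1+\delta$. Then
$$N_n((y_1,\infty])\ge\delta,\qquad M_n((x_1,\infty])\ge\delta/w_n(1).$$
On this tail $k(\gamma_nw_n)$ is bounded below, so $D_n(x_1,y_1)$ is at least a constant times $1/w_n(1)$. Hence $w_n(1)$ is bounded below. Thus $\gamma_n$ and $w_n$ are locally bounded away from $0$ and $\infty$. The inequalities

$$k(w_n(1))\,N_n((1,\infty])\le f_n(1),\qquad W(w_n(1))\,M_n((1,\infty])\le g_n(1)$$

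bound the two remaining masses.

*The limit.* By Helly's theorem, pass to a subsequence along which these masses converge, and $\gamma_n\to\gamma$, $w_n\to w$ almost everywhere. The limits can be taken nonincreasing and right-continuous. They are positive, and integrable on $(1,\infty)$ by Fatou's lemma. Put

$$a=\lim M_n((1,\infty])-\int_1^\infty\gamma\ \ge0,\qquad b=\lim N_n((1,\infty])-\int_1^\infty w\ \ge0 .$$

For every $X>0$, the masses of $(X,\infty]$ under $M_n$ and $N_n$ converge to those under $M$ and $N$. On $(X,\infty]$ the weights are uniformly small when $X$ is large, so $k$ is uniformly close to $1$ there.

Together with bounded convergence on the remaining ranks, this shows that $\psi_n$, $\varphi_n$ and $D_n$ converge pointwise to the Laplace exponents and the defect of $(\gamma,a,w,b)$. That model therefore has defect $D_c$, and hence triple $(f,g,c)$. ∎

## B Proof of Theorem 4 under the growth condition

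The unbarred model satisfies (6), and the two models have the same profiles and the same defect $D$. We keep the notation of (7). Constants $C$ depend only on the two models, and any further dependence is shown by a subscript.

### B.1 Comparison of the two models

Put $\Phi=\bar\psi^{-1}\circ\psi$ and $\Psi=\bar\varphi^{-1}\circ\varphi$. By (1), $\bar\gamma=\Phi(\gamma)$ and $\bar w=\Psi(w)$ at finite ranks.

**Lemma 9** *For all $t,s>0$,*
$$\log\big(\Phi(t)\Psi(s)\big)\le e^2\max(1,K^2ts).$$
*If $ts\ge K^{2j}$ for an integer $j\ge2$, then $\Phi(t)\Psi(s)\ge3^{j-2}$.*

**Proof.** For the first bound we may assume $1/\Psi(s)<\Phi(t)$. For $u$ between these two numbers, $\bar\psi(u)\le\psi(t)$ and $\bar\varphi(1/u)\le\varphi(s)$. By (10), $\bar x_u\le2\varphi(s)$ and $\bar y_u\le2\psi(t)$.

Apply (8) to the unbarred model at $(Kt,Ks)$, using (6). Then apply (9) to the barred model. This gives

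$$\psi(t)\varphi(s)\le\max(1,K^2ts)\,D(\bar x_u,\bar y_u)\le e^2\max(1,K^2ts)\;u\bar\psi'(u)\,\varphi(s).$$

Integrate against $du/u$ over the interval, and use $\bar\psi(\Phi(t))=\psi(t)$.

For the second bound let $u=\sqrt{t/s}$. By (6), $\psi(t)\ge3^j\psi(u)$ and $\varphi(s)\ge3^j\varphi(1/u)$. Apply (8) to the barred model at $(\Phi(t),\Psi(s))$ with ranks $(x_u,y_u)$. Apply (9) and (10) to the unbarred model. We obtain
$$(3^j-2)^2\le e^2\max(1,\Phi(t)\Psi(s)),$$
which implies the claim. ∎

Taking $s=K^4/t$ gives $\Phi(t)\Psi(s)\ge1$ and $\Phi(et)\Psi(s)\le C$. Hence $\Phi(et)\le C\Phi(t)$, and likewise for $\Psi$.

Give reader $x$ the *position* $z(x)=\log\gamma(x)$, and book $y$ the position $z(y)=-\log w(y)$. The reader and the book of infinite rank sit at $-\infty$ and $+\infty$ respectively. Since $e^{-\max(r,\bar r)}\le\theta\le e^{-\min(r,\bar r)}$, Lemma 9 gives, for all $L,m>0$,

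$$\theta(x,y)\ge1/C_L\ \text{ if }z(x)-z(y)\le L,\qquad \theta(x,y)\le C_m\,e^{-m(z(x)-z(y))}.\tag{11}$$

Let $S(z)$ be the $P$-mass of the readers at positions at most $z$. Let $T(z)$ be the $Q$-mass of the books at positions greater than $z$. Both are positive and finite. We claim that, for some $A>0$,

$$S(z+d)\le Ce^{Ad}S(z),\qquad T(z-d)\le Ce^{Ad}T(z)\qquad(d\ge0).\tag{12}$$

Put $t=e^z$. By (10),
$$S(z+1)-S(z)\le x_t\,(et+\Phi(et))\le C\varphi(1/t)\,(t+\Phi(t)).$$
On the other hand, $\varphi(K/t)=\bar\varphi(\Psi(K/t))$ is at least $3\varphi(1/t)$, and it is at most each of

$$x_t+\frac Kt\,M(\gamma\le t)\qquad\text{and}\qquad x_t+\Psi(K/t)\,\bar M(\gamma\le t).$$

We have $x_t\le2\varphi(1/t)$, and $\Psi(K/t)\Phi(t)\le C$ by Lemma 9. So $S(z)\ge\varphi(1/t)(t+\Phi(t))/C$. This proves $S(z+1)\le CS(z)$. The argument for $T$ is symmetric, and (12) follows.

### B.2 A random walk

Regard $\theta\,P\otimes Q$ as a symmetric measure on pairs formed by a reader and a book. For nodes of finite rank put

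$$\pi(x)=\int\theta(x,y)\,Q(dy),\qquad\pi(y)=\int\theta(x,y)\,P(dx).$$

The associated walk jumps from reader $x$ to a book with law $\theta\,dQ/\pi(x)$, and from book $y$ to a reader with law $\theta\,dP/\pi(y)$. Summing (11) and (12) over unit intervals of positions gives three facts.

- **(a)** $\pi(x)$ is within a constant factor of $T(z(x))$, and $\pi(y)$ is within a constant factor of $S(z(y))$.
- **(b)** A jump from a book increases the position by at least $d\geq0$ with probability at most $C_me^{-md}$, for every $m$. The same bound holds for a jump from a reader to decrease it by at least $d$.
- **(c)** The pairs with one node at a position at most $z$ and the other beyond $z$ have finite mass.

Let $H$ equal $p$ on readers and $q$ on books. By (7) and the equality of the profiles, $H$ is harmonic for the walk at every node of finite rank.

Now subtract the two versions of (2) at the ranks corresponding to position $z$. The tail consists of readers at positions at most $z$ and books beyond $z$. The head consists of the opposite pairs, and it enters with the opposite sign. Equality of the defects thus says that

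$$\int_{z(v)\le z<z(v')}\big(H(v)-H(v')\big)\,\theta\,dP\,dQ=0\qquad\text{for every }z,\tag{13}$$

where $v$ may be a reader or a book.

Subtract from $H$ its infimum, taken over the nodes of finite rank and those of infinite rank that have positive mass. Then $0\le H\le1$ and $\inf H=0$. We must show that $H=0$.

Let $\mathsf m(z)$ be the $P$-average of $H$ over the readers at positions at most $z$. Let $\mathsf n(z)$ be its $Q$-average over the books beyond $z$. By harmonicity, (11) and (a),
$$H(x)\ge\mathsf n(z(x))/C,\qquad H(y)\ge\mathsf m(z(y))/C$$
at finite ranks. At a node of infinite rank and positive mass, $H$ is a limit of $\mathsf m$ or of $\mathsf n$. Consequently

$$\inf_z\mathsf m(z)=0\quad\text{or}\quad\inf_z\mathsf n(z)=0.\tag{14}$$

### B.3 Crossing a window

Fix $z_-<z_+$. Call a node *left* if its position is at most $z_-$, *right* if its position exceeds $z_+$, and *inner* otherwise.

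Choose $(v_0,v_1)$ according to $\theta\,P\otimes Q$, with $v_0$ left and $v_1$ not left. Run the walk from $v_1$ until it first occupies a node $v_\ell$ that is not inner; possibly $\ell=1$. This happens almost surely, because inner readers jump to right books with probability bounded below.

By (c), this defines a finite measure on paths. Its density with respect to the product of the measures $P$ and $Q$ is

$$\prod_{i=1}^{\ell}\theta(v_{i-1},v_i)\Big/\prod_{i=1}^{\ell-1}\pi(v_i),$$

which is invariant under reversal of the path. Let $\mu$ be its restriction to the paths ending on the right. This restriction is nonzero, since left readers are joined directly to right books.

By optional stopping, we may replace $H(v_1)$ by $H(v_\ell)$ in (13) at $z=z_-$. The paths ending on the left contribute zero, by reversal. Hence $H(v_0)$ and $H(v_\ell)$ have the same $\mu$-average, which we call $H_\mu$.

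**Lemma 10** *For every $L\ge1$, with constants independent of $z_-$ and $z_+$,*

$$\mathsf n(z_+)/C\le H_\mu\le C_L\,\mathsf n(z_+-L)+Ce^{-L},$$

$$\mathsf m(z_-)/C\le H_\mu\le C_L\,\mathsf m(z_-+L)+Ce^{-L}.$$

**Proof.** Let $\mathcal B$ be the set of paths ending at a right book. On $\mathcal B$, the last step starts from a reader at a position at most $z_+$, so $1/C\le\theta\le1$ for that step. The conditional law of $v_\ell$ given $\mathcal B$ is therefore within a constant factor of $Q$ restricted to the right books and normalized.

We claim that, for $d\geq0$,

$$\mu\big(v_\ell\text{ is a reader beyond }z_++d\big)\le Ce^{-d}\mu(\mathcal B).\tag{15}$$

First consider paths of one step, from a left book to such a reader. Put $\Delta=z_+-z_-$. By (11) and (12), their mass is at most

$$C_m\sum_{i,j\ge0}e^{-m(\Delta+d+i+j)}\;e^{A(\Delta+d+j)}S(z_-)\;e^{A(\Delta+i)}T(z_+).$$

For $m=2A+1$ this is at most $Ce^{-d}S(z_-)T(z_+)$. The one-step paths in $\mathcal B$ already have mass at least $S(z_-)T(z_+)/C$.

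Every longer path in (15) ends with a reader $x$, an inner book, and the final reader. Fix the initial segment up to $x$. Up to a factor depending only on that segment, the total weight of such endings is at most

$$\sum_{i\ge0}T(z_+-i-1)\,C_me^{-m(i+d)}\le Ce^{-d}\,T(z_+),$$

by (b) and (12). Up to the same factor, ending instead with a jump from $x$ to a right book has weight at least $T(z_+)/C$. Each path in $\mathcal B$ arises from exactly one initial segment in this way. Integrating over the initial segments proves (15).

With $d=0$, (15) shows that $\mathcal B$ carries at least a fraction $1/C$ of the mass of $\mu$. This gives the lower bound $H_\mu\ge\mathsf n(z_+)/C$.

For the upper bound, split the paths according to their last node.

- Paths in $\mathcal B$ contribute at most $C\mathsf n(z_+)\le C_L\mathsf n(z_+-L)$, by (12).
- Paths ending at a reader beyond $z_++L$ contribute at most $Ce^{-L}$, by (15).
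- At a reader $x$ with position in $(z_+,z_++L]$, harmonicity, (a), (b) and (12) give $H(x)\le C_L\mathsf n(z_+-L)+Ce^{-L}$.

This proves the first line. The second follows by reversing the paths and exchanging readers with books. ∎

### B.4 Conclusion

By (14) and symmetry, we may assume $\inf\mathsf n=0$. Given $L$, choose $z_+$ so that $C_L\mathsf n(z_+-L)\le e^{-L}$. Lemma 10 then gives $\mathsf m(z_-)\le Ce^{-L}$ for all $z_-<z_+$. As $L$ is arbitrary, $\mathsf m(z)\to0$ as $z\to-\infty$.

Now fix any $z_+$. Lemma 10 gives
$$\mathsf n(z_+)\le C_L\mathsf m(z_-+L)+Ce^{-L}.$$
Let $z_-\to-\infty$ and then $L\to\infty$. We obtain $\mathsf n\equiv0$, and a last application of Lemma 10 gives $\mathsf m\equiv0$.

Thus $H=0$ almost everywhere. The functions $p$ and $q$ therefore equal a common constant, and the two models are rescalings of each other. ∎
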